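\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}{\smallskip\noindent{\bf Proof:} }{\hfill$\Box$\medskip}

\newcommand{\traces}{\mathit{traces}}
\newcommand{\infs}{\mathit{infinites}}
\newcommand{\CA}{\mathit{CA}}
\newcommand{\ALW}{\mathit{ALW}}
\newcommand{\REG}{\mathit{REG}}
\newcommand{\GOAL}{\mathit{GOAL}}
\newcommand{\PAR}{\mathit{PAR}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\vis}{\mathit{vis}}
\newcommand{\go}{\mathit{go}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\st}{\mathit{st}}
\newcommand{\imp}{\Rightarrow}

\title{Event splitting and the division of work in Event-B$\|$CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
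\maketitle

\begin{abstract}
Schneider, Treharne and Wehrheim asked whether a proof of divergence-freedom can be divided between Event-B machines and CSP controllers. We study proofs made of checks, each using at most one component and some trace assertions established earlier, and find that the answer turns on the splitting of events. Without splitting, division cannot avoid state explosion. There are systems of $n$ constant-size processes for which every such proof, of whatever length, contains a check whose assertions, represented deterministically, have $2^{\Omega(n)}$ joint states. With splitting, two-state assertions and seven fixed rules suffice for every finite-state system, and for deadlock-freedom as well. The number of checks is linear in the length of any invariant-and-variant proof for the whole system whose obligations are discharged in extended resolution. For infinite-state components, which may be given finite history variables, a proof with $\omega$-regular assertions exists exactly when the components have $\omega$-regular over-approximations that jointly exclude divergence. The same rules then suffice. This always holds for a divergence-free system with one infinite-state machine, and can fail with two.
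\end{abstract}

\section{Introduction}

An Event-B development refines a machine in steps, in which events may be split and new events may be declared convergent or anticipated \cite{Abrial}. Schneider, Treharne and Wehrheim \cite{STW11,STW14} gave these steps a CSP semantics, and expressed what a variant establishes as a predicate $\CA(C,R)$ on infinite traces. Their account underlies Event-B$\|$CSP, where machines run in parallel with CSP controllers. It closes with a question. Can the task of proving divergence-freedom, and deadlock-freedom too, be shared out, so that Event-B proof obligations deal with one part and a model checker such as FDR with the other?

One can always hand the entire behaviour of one side to the other as an assumption, but nothing is gained by that. The purpose of a division is to keep every piece small. We therefore consider a general form of {\em divided proof}, in which the components exchange any number of assertions about traces, and we ask how large the individual checks have to be.

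The answer depends on a feature of Event-B which looks like a mere modelling convenience, namely splitting. If events are not split, small checks are not enough, however many are made. We give a machine and a controller, together built from $n$ processes of $125$ states each, for which some check must involve $2^{\Omega(n)}$ states. Here assertions are measured in deterministic form, which is the form in which FDR uses a specification. The bound rests on no hypothesis from complexity theory. It holds even if all reasoning inside the machine, and all reasoning inside the controller, is free.

If events may be split, the obstacle disappears for all finite-state systems. Each component is compared with assertions of at most two states, and the results are combined by seven fixed rules. The number of checks can be large, but it is at most proportional to the length of an undivided proof by invariant and variant, written in extended resolution. For infinite-state machines equipped with finite history variables, we determine exactly when $\omega$-regular assertions suffice, and the same rules turn out to be complete for these cases.

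\medskip\noindent
Section~2 recalls what we need of CSP and Event-B, and Section~3 defines divided proofs. Section~4 contains the lower bound and Section~5 the completeness results. Earlier work is discussed in the final section.

\section{Background}

We fix the notation for both formalisms. Fuller accounts are given in \cite{Roscoe} and \cite{Abrial}.

\subsection{CSP}

Let $\Sigma$ be a finite set of events. A {\em component} is a transition system labelled by $\Sigma$, with one initial state and possibly infinitely many states. Several initial states can be replaced by a fresh one having all their outgoing transitions. An internal move is treated as a private event which is to be hidden. A process with a smaller alphabet is given self-loops on the other events, that is, it is interleaved with $RUN$.

The sets $\traces(C)$ and $\infs(C)$ consist of the event sequences of the finite and the infinite runs of $C$. A {\em system} $S=C_1\parallel\dots\parallel C_k$ synchronises its components on all events, so $\infs(S)=\bigcap_i\infs(C_i)$.

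For sets of events $C$ and $R$, let $\CA(C,R)$ be the set of infinite traces which contain finitely many $C$ events or infinitely many $R$ events. This is the predicate of \cite{STW11}. We fix a set $N$ of events to be hidden, and put
\[ \vis=\Sigma\setminus N, \qquad \GOAL=\CA(\Sigma,\vis). \]
Hiding $N$ in $S$ introduces no divergence exactly when $\infs(S)\subseteq\GOAL$. We then call $S$ {\em divergence-free}.

The {\em residual} of a set $L$ of infinite traces after a finite trace $tr$ is $L/tr=\{u\mid tr\,u\in L\}$. A deterministic automaton for $L$, with any of the usual acceptance conditions, must be in different states after traces with different residuals.

We use two classical facts about $\omega$-regular sets \cite{Thomas}. They are closed under Boolean operations and projection. Each of them is accepted by a finite, complete, deterministic {\em Streett automaton}. Such an automaton has a list of pairs $(C,R)$ of sets of transitions, and accepts when the sequence of transitions taken satisfies $\CA(C,R)$ for every pair.

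\subsection{Event-B}

A machine is a component with a transition $w\stackrel{e}{\rightarrow}w'$ whenever the guard of $e$ holds in $w$ and its before-after predicate $BA(w,w')$ is true. An event is {\em split} by a predicate $\varphi(w,w')$ when it is replaced by two events with before-after predicates $BA\land\varphi$ and $BA\land\neg\varphi$, their guards being strengthened to keep them feasible.

The obligations for convergent and anticipated events establish $\CA$. If variants may take ordinal values, they establish every true instance of it. We recall the standard argument.

\begin{lemma}\label{lem:variant}
$\infs(M)\subseteq\CA(C,R)$ if and only if there is an ordinal-valued variant on the reachable states of $M$ which is decreased by the events in $C\setminus R$ and is not increased by any event outside $R$.
\end{lemma}

\begin{pf}
Given a variant, a trace outside $\CA(C,R)$ would yield an infinite descending sequence of ordinals after its last $R$ event. Conversely, for reachable states put $w\succ w'$ if some path from $w$ to $w'$ contains a $C$ event and no $R$ event. This relation is well-founded, and its rank function is a variant of the required kind.
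\end{pf}

\section{Divided proofs}

\subsection{Splitting}

We describe repeated splitting by attaching Boolean parameters to events. A {\em test} is a parameter or a subset of $\Sigma$. In either case it has a truth value on every parameterised event, and we identify it with the set of events on which it is true.

\begin{definition}
A {\em splitting} of a system is a finite sequence of Boolean parameters. Each is either
\begin{enumerate}
\item a {\em probe} of one component, that is, a Boolean function of the transition $(w,e,w')$ which that component takes, or
\item a {\em gate}, that is, a Boolean function of two tests, any parameters among which come earlier in the sequence.
\end{enumerate}
\end{definition}

\noindent With $m$ parameters the new alphabet is $\Sigma'=\Sigma\times\{0,1\}^m$. The {\em split component} $C'$ has a transition from $w$ to $w'$ on $(e,b)$ if $C$ has one on $e$ and $b$ gives the correct values to the probes of $C$. It accepts all values of the other parameters. Thus a probe splits the events of its owner in the sense of Event-B, and acts on the other components by the inverse renaming $f^{-1}$ of \cite{STW11}.

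For a Boolean combination $\varphi$ of tests, let $\ALW(\varphi)$ be the set of infinite traces all of whose events satisfy $\varphi$. The {\em definition} of a gate $g=\varphi(x,y)$ is $\ALW(g\Leftrightarrow\varphi(x,y))$, which is enforced by a one-state process. The split system $S'$ is the parallel composition of the split components and these processes. Splitting adds no state, and every run of $S$ lifts to exactly one run of $S'$.

\subsection{Checks}

\begin{definition}\label{def:proof}
A {\em divided proof} for $S$ consists of a splitting and a finite sequence of sets of infinite traces over $\Sigma'$, called {\em assertions}, which ends with $\GOAL$. Each assertion $L_0$ is the definition of a gate, or follows from earlier assertions $L_1,\dots,L_r$, where $r\ge0$, by a {\em check} of one of the forms
\[
\begin{array}{rl}
\infs(C_i')\cap L_1\cap\dots\cap L_r\subseteq L_0 & \quad\mbox{(local check)},\\[0.5ex]
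L_1\cap\dots\cap L_r\subseteq L_0 & \quad\mbox{(joint check)}.
\end{array}
\]
The {\em size} of the check is the number of different tuples $(L_0/tr,\dots,L_r/tr)$ for $tr\in\traces(S')$.
\end{definition}

\noindent By induction every assertion contains $\infs(S')$, so a system with a divided proof is divergence-free. A local check on a machine is a task for Event-B, and a local check on a controller is a task for a model checker. Circular assume-guarantee arguments are included, since a statement such as ``$A$ holds at least one step longer than $B$'' is itself a set of traces.

The measure of size is deliberately generous. It ignores the states of the component and the cost of acceptance conditions. It counts only those joint states of deterministic automata for the assertions which are forced to be distinct and are actually reached.

\subsection{Elementary proofs}

For the positive results we use a very restricted form of proof. Its assertions are $\ALW(\varphi)$, $\CA(c,r)$ for tests $c$ and $r$, and {\em registers}. For tests $x,x'$ and $p\in\{0,1\}$, the register $\REG_p(x,x')$ says that $x$ has value $p$ on the first event, and that on every later event $x$ has the value which $x'$ had on the preceding one. It is a deterministic process with two states. Figure~\ref{fig:rules} lists the rules for combining these assertions.

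\begin{figure}[ht]
\centering
\framebox{$
\begin{array}{ll}
\mbox{PROP} & \ALW(\varphi_1),\dots,\ALW(\varphi_r)\ \vdash\ \ALW(\varphi),\\
 & \mbox{if $\varphi_1\land\dots\land\varphi_r\imp\varphi$ is a tautology in at most seven tests and $r\le4$}\\[1ex]
\mbox{GATE} & \REG_p(x,x'),\ \REG_q(y,y'),\ \ALW(g\Leftrightarrow\varphi(x,y)),\\
 & \ALW(g'\Leftrightarrow\varphi(x',y'))\ \vdash\ \REG_{\varphi(p,q)}(g,g')\\[1ex]
\mbox{IND} & \REG_1(x,x'),\ \ALW(x\imp x')\ \vdash\ \ALW(x)\\[1ex]
\mbox{START} & \vdash\ \CA(\vis,\vis)\\[1ex]
\mbox{BIT} & \CA(d,\vis),\ \REG_p(v,v'),\ \ALW(\neg v\land v'\imp d),\\
 & \ALW(d^+\imp d\lor(v\land\neg v'))\ \vdash\ \CA(d^+,\vis)\\[1ex]
\mbox{FAIR} & \CA(d,\vis),\ \CA(c,r),\ \REG_p(v,v'),\ \ALW(v\land\neg v'\imp d),\\
 & \ALW(v\land r\imp d),\ \ALW(d^+\imp d\lor(v\land c))\ \vdash\ \CA(d^+,\vis)\\[1ex]
\mbox{END} & \CA(d,\vis),\ \ALW(d)\ \vdash\ \GOAL
\end{array}$}
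\caption{The rules of elementary proofs.}\label{fig:rules}
\end{figure}

\begin{lemma}\label{lem:rules}
Every instance of a rule in Figure~\ref{fig:rules} is a valid joint check. PROP, GATE and IND are also valid when their assertions are read on finite traces.
\end{lemma}

\begin{pf}
PROP, GATE, START and END are immediate, and IND is induction along the trace. For the other two rules take a trace which satisfies the premises and has finitely many visible events. From some point on it has no $d$ events.

In BIT, the register never rises from $0$ to $1$ after that point. It therefore falls at most once more, and $d^+$ occurs finitely often.

In FAIR, the register never falls after that point. If $d^+$ occurred infinitely often, so would $v\land c$. Then $v$ would eventually stay true, and $r$ would occur infinitely often by $\CA(c,r)$. Hence $v\land r$, and with it $d$, would occur infinitely often, a contradiction.
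\end{pf}

\noindent BIT is a refinement step with a one-bit variant. The events on which the bit falls become convergent, and those which leave it unchanged stay anticipated. The rule combines Lemmas~5.4 and~5.5(3) of \cite{STW11}.

\begin{definition}
A divided proof is {\em elementary} if every joint check is an instance of a rule in Figure~\ref{fig:rules}, and every local check has no premises and concludes an assertion $\ALW$, $\REG$ or $\CA$ in at most three tests.
\end{definition}

\noindent Every check of an elementary proof mentions at most seven tests and at most three registers. In particular the alphabet $\Sigma'$ never has to be enumerated.

Registers cannot be dispensed with. Assigning a status to each event, to be justified on one side or the other, falls short already in a very small case.

\begin{lemma}
Let $P=a\to b\to P$ and $Q=a\to a\to b\to b\to Q$, with both events hidden. Then $P\parallel Q$ is divergence-free, but under no splitting does it have a divided proof using only $\ALW$ and $\CA$ assertions.
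\end{lemma}

\begin{pf}
The system stops after one event. Every pair of equally labelled transitions of $P$ and $Q$ determines an event of $\Sigma'$. Let $\Theta$ be the set of these events, and call a trace over $\Theta$ {\em full} if it contains each of them infinitely often. Both $P'$ and $Q'$ have a full trace, since neither constrains the probes of the other. Gate definitions contain all full traces, and an $\ALW$ or $\CA$ assertion containing one full trace contains them all. By induction every assertion contains all full traces. But $\GOAL$ is empty.
\end{pf}

\section{Division without splitting}

We now construct systems for which all proofs over the original events need a large check. The reason for divergence-freedom will be a parity argument. The bits to which it applies are stored by means of a non-abelian group, which prevents a small automaton from following more than a few of them.

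\subsection{The system}

There is an $\varepsilon>0$ such that, for infinitely many $n$, some $3$-regular bipartite graph on $n$ vertices has the following property: at least $\varepsilon|W|$ edges leave every set $W$ of at most $n/2$ vertices. The Ramanujan graphs of \cite{MSS}, for example, give $\varepsilon=(3-2\sqrt2)/2$. Fix such a graph, with edge set $E$, and call its two classes of vertices {\em left} and {\em right}. Let $\chi(v)=1$ for one vertex and $\chi(v)=0$ for all others. The {\em equation} of a vertex $v$, in bits $(\beta_j)_{j\in E}$, is
\[ \sum_{j\ \mathrm{incident\ with}\ v}\beta_j\equiv\chi(v)\pmod 2. \]
The sum of all the equations is $0\equiv1$, so they have no common solution.

Each edge $j$ has a variable $y_j\in\{1,\dots,5\}$, initially $1$, and two events $a_j$ and $b_j$. These are always enabled, and apply to $y_j$ the permutations $(1\,2\,3\,4\,5)$ and $(1\,2\,3)$ respectively. The two permutations generate the alternating group $A_5$. We put $\beta_j=1$ if $y_j=1$, and $\beta_j=0$ otherwise.

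The process $P_v$ keeps its own copies of the three variables at $v$, and so has $125$ states. It permits one further event, $\go$, exactly when the equation of $v$ holds. This event leaves the state unchanged and is the only hidden event.

Let the controller $P$ be the parallel composition of the $P_v$ for the right vertices. Let $M$ be that for the left vertices, regarded as one Event-B machine with variables $(y_j)_{j\in E}$, in which the guard of $\go$ is the conjunction of the left equations. The two copies of each variable always agree. Hence $\go$ never occurs in
\[ S_n=P\parallel M, \]
and $S_n$ is divergence-free. Taking $P$ and $M$ as the components only strengthens a lower bound, since a local check on a single $P_v$ is also one on the side containing it.

\subsection{Partial solutions and large subgroups}

Put $\theta=\varepsilon n/4$. After deleting a set $X$ of fewer than $\theta$ edges, the graph has a connected part $K(X)$ with more than $n/2$ vertices. Otherwise some union of connected parts would have between $n/4$ and $n/2$ vertices, and the at least $\theta$ edges leaving it would all lie in $X$.

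Call an assignment of bits to $X$ {\em good} if $|X|<\theta$ and it extends to an assignment to $E$ satisfying the equations of all vertices outside $K(X)$. The following argument is familiar from lower bounds on resolution width \cite{BW,AD}.

\begin{lemma}\label{lem:good}
\begin{enumerate}
\item The empty assignment is good, and restrictions of good assignments are good.
\item If $X\subseteq X'$ and $|X'|<\theta$, every good assignment to $X$ extends to a good assignment to $X'$.
\item Every good assignment extends to a solution of all left equations, and also to a solution of all right equations.
\end{enumerate}
\end{lemma}

\begin{pf}
(1) The graph is connected, and $X\subseteq X'$ implies $K(X')\subseteq K(X)$.

(2) Take an extension to $E$ satisfying the equations outside $K(X)$. Choose a vertex $v$ of $K(X')$ and a spanning tree of $K(X)$, avoiding $X$, with root $v$. Working from the leaves upwards, satisfy the equation of each vertex other than $v$ by changing the bit on the edge to its parent if necessary. The result agrees with the given assignment on $X$ and satisfies every equation except that of $v$. Its restriction to $X'$ is good.

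(3) A vertex all of whose edges lie in $X$ is outside $K(X)$, so its equation already holds. Every other vertex has an unassigned edge. Vertices on the same side share no edges, so their equations can be satisfied independently.
\end{pf}

\noindent For a finite set $F$ let $T_j$ denote the $j$th factor of the group $A_5^F$. The {\em support} of a subgroup $U$ is the set of $j\in F$ with $T_j\not\subseteq U$.

\begin{lemma}\label{lem:support}
A subgroup of $A_5^F$ of index at most $s$ has a support of at most $\log_2 s$ elements.
\end{lemma}

\begin{pf}
Order $F$ linearly. Let $B_j$ be the group of $j$th coordinates of those elements of $U$ which are trivial before $j$. Let $D_j$ be the same for the elements which are trivial after $j$. Exposing the coordinates one at a time, in either order, gives $|U|=\prod_j|B_j|=\prod_j|D_j|$.

The commutator of an element trivial before $j$ with one trivial after $j$ lies in $T_j$. Since $A_5$ is generated by its commutators, $B_j=D_j=A_5$ implies $T_j\subseteq U$. So for $j$ in the support $X$ one of $B_j$ and $D_j$ is a proper subgroup of $A_5$, and has index at least $5$. Therefore
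\[ s^2\ \ge\ \prod_j[A_5:B_j]\,[A_5:D_j]\ \ge\ 5^{|X|}\ \ge\ 4^{|X|}, \]
which gives the bound.
\end{pf}

\subsection{The lower bound}

We prove slightly more than was announced, by allowing a limited amount of splitting. A splitting of $S_n$ {\em exposes only} $X_0\subseteq E$ if every probe is given by a function of the event and of the values of the $y_j$, $j\in X_0$, before the event. There is no restriction on gates.

\begin{theorem}\label{thm:lower}
Every divided proof for $S_n$ whose splitting exposes only $X_0$ contains a check of size at least $2^{\varepsilon n/4-|X_0|}$. In particular, every divided proof without splitting contains a check of size at least $2^{\varepsilon n/4}$.
\end{theorem}

\begin{pf}
Suppose that all checks have size at most $s$, where $|X_0|+\log_2s<\theta$.

\smallskip\noindent{\em Fixing the parameters.}
By Lemma~\ref{lem:good} there is a good assignment $\alpha_0$ to $X_0$. Let $w_0$ be a trace of the split system which uses only events of edges in $X_0$ and sets their bits to $\alpha_0$. Put $F=E\setminus X_0$ and $\Gamma=\{a_j,b_j\mid j\in F\}$. Events in $\Gamma\cup\{\go\}$ do not change the exposed variables. So after $w_0$ each of them has fixed correct values for all parameters, and we identify it with the corresponding event of $\Sigma'$.

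Let $G=A_5^F$, and let $h:\Gamma^*\to G$ be the surjective homomorphism recording the permutation applied to each variable. All actions are written on the right. For $g\in G$ let $\beta(g)$ be the assignment to $E$ which is $\alpha_0$ on $X_0$ and which, for $j\in F$, has value $1$ exactly when $g_j$ fixes $1$.

For every $w\in\Gamma^*$, the word $w_0w$ is a trace of the split system. The infinite trace $w_0\,w\,\go^\omega$ satisfies all gate definitions. It belongs to $\infs(M')$ if $\beta(h(w))$ solves the left equations, and to $\infs(P')$ if $\beta(h(w))$ solves the right ones.

\smallskip\noindent{\em A group of words.}
For each assertion $L$ put $q_L=L/w_0$ and $Q_L=\{L/w_0w\mid w\in\Gamma^*\}$. This set is a singleton for a gate definition, and has at most $s$ elements otherwise. Let $\Omega$ be the disjoint union of $G$ and all the $Q_L$. Words over $\Gamma$ act on this finite set, on $G$ by multiplication and on each $Q_L$ by taking residuals.

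Choose a word $z$ for which the image $\Omega z$ is as small as possible. Replacing $z$ by a power, we may assume that $zz$ acts as $z$ does. Then $h(z)=1$, and $G\subseteq\Omega z$. By minimality, every word $zwz$ maps $\Omega$ onto $\Omega z$. Since $z\,zwz$ acts as $zwz$ does, it also maps $\Omega z$ onto $\Omega z$. The permutations of $\Omega z$ obtained in this way are closed under composition, so they form a group $H$. Their action on $G$ defines a surjective homomorphism $H\to G$, again written $h$, which sends the permutation induced by $zwz$ to $h(w)$.

Say that $L$ {\em accepts} $\pi\in H$ if $\go^\omega\in(q_Lz)\pi$. When $\pi$ is induced by $zwz$, this means that $w_0\,zwz\,\go^\omega\in L$. Let $U_L\subseteq H$ be the stabiliser of $q_Lz$, and let $X_L\subseteq F$ be the support of $h(U_L)$.

Consider a check with assertions $L_0,\dots,L_r$. The $H$-orbit of $(q_{L_0}z,\dots,q_{L_r}z)$ consists of tuples counted in the size of the check. Hence $U=\bigcap_iU_{L_i}$ has index at most $s$ in $H$, and $h(U)$ has index at most $s$ in $G$. The support of $h(U)$ contains every $X_{L_i}$. By Lemma~\ref{lem:support},
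\begin{equation}\label{eq:small}
|X_0\cup X_{L_0}\cup\dots\cup X_{L_r}|<\theta.
\end{equation}

\smallskip\noindent{\em Induction along the proof.}
We claim that every assertion $L$ has the following property:
\begin{equation}\label{eq:claim}
\mbox{if $\pi\in H$ and $\beta(h(\pi))$ is good on $X_0\cup X_L$, then $L$ accepts $\pi$.}
\end{equation}
Gate definitions accept every $\pi$. Let $L_0$ be obtained by a check from $L_1,\dots,L_r$, and let $\beta(h(\pi))$ be good on $X_0\cup X_{L_0}$. By Lemma~\ref{lem:good}(2), extend this good assignment to a good assignment to the set in~(\ref{eq:small}). Extend that to an assignment $\beta^*$ to $E$. If the check is local, use Lemma~\ref{lem:good}(3) to make $\beta^*$ solve all equations of the component concerned.

The group $h(U_{L_0})$ contains every $T_j$ with $j\in F\setminus X_{L_0}$. Multiplying $\pi$ on the left by an element of $U_{L_0}$, we can thus set these coordinates of $h(\pi)$ arbitrarily and leave the others unchanged. So there is $u\in U_{L_0}$ with $\beta(h(u\pi))=\beta^*$.

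Let $zwz$ induce $u\pi$. By Lemma~\ref{lem:good}(1) and the induction hypothesis, $L_1,\dots,L_r$ accept $u\pi$, and so contain $w_0\,zwz\,\go^\omega$. If the check is local, this is also an infinite trace of its component. The check now places the trace in $L_0$, so $L_0$ accepts $u\pi$. Since $u$ fixes $q_{L_0}z$, it accepts $\pi$ too. This proves~(\ref{eq:claim}).

Finally, every residual of $\GOAL$ is $\GOAL$ itself, so $X_{\GOAL}$ is empty. As $\alpha_0$ is good, (\ref{eq:claim}) gives $\go^\omega\in\GOAL$. This is false, because $\go$ is hidden.
\end{pf}

\noindent The system has $5^{3n/2}$ reachable states, so without splitting some check is as large as a fixed power of the whole state space. If checks have at most $r$ premises, then a single assertion needs $2^{\varepsilon n/(4r+4)}$ states in any deterministic automaton. The proof applies unchanged with the safety property ``$\go$ never occurs'' in place of $\GOAL$, since that property too has a single residual on $w_0\Gamma^*$.

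By contrast, splitting each event in two is enough for this system.

\begin{lemma}
With $M$ and the right processes $P_v$ as components, $S_n$ has a divided proof with one parameter and $O(n)$ checks, each of size at most $125$.
\end{lemma}

\begin{pf}
Let the probe $\mathit{flip}$ of $M$ say whether the event changes some bit $\beta_j$. Let $Y_j$ be the five-state assertion which follows $y_j$ and requires $\mathit{flip}$ to be correct on $a_j$ and $b_j$. Let $\PAR(X,p)$ be the two-state assertion which starts in state $|X|\bmod2$, changes state on each $a_j$ or $b_j$ with $j\in X$ that carries $\mathit{flip}$, and allows $\go$ only in state $p$.

Local checks on $M$ give every $Y_j$, and also $\PAR(E,p)$, where $p$ is the sum of $\chi$ over the left vertices. For a right vertex $v$ with edges $j,k,l$, a local check on $P_v$ with premises $Y_j,Y_k,Y_l$ gives $\PAR(\{j,k,l\},\chi(v))$. Joint checks add these up, one vertex at a time, to $\PAR(E,1-p)$. The two assertions about $E$ together exclude $\go$, and so imply $\GOAL$. The state of each check is determined by three of the variables or by two parities.
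\end{pf}

\section{Division with splitting}

The last lemma is an instance of a general fact. We treat finite-state components first, and then machines with arbitrary state.

\subsection{Finite-state components}

Encode the states of each $C_i$ by nonempty bit vectors $x_i$, and write $x=(x_1,\dots,x_k)$. Encode events injectively by bit vectors $e$, one bit of which is $\vis$. Circuits are built from Boolean functions of two arguments. An {\em extended resolution} proof \cite{Tseitin} that a circuit has constant output $o=1$ adds further gates to it, and then refutes by resolution the clause $\neg o$ together with the clauses defining all the gates. Each defining clause has at most three literals.

\begin{definition}
A {\em monolithic proof} for $S$ consists of
\begin{enumerate}
\item circuits $\Step_i(x_i,e,x_i')$, each true on all transitions of $C_i$;
\item a circuit $I(x)$, the invariant, true in the initial state;
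\item a circuit $V(x)$, the variant, whose outputs $v_1,\dots,v_m$ are read as a binary number, most significant bit first;
\item an extended resolution proof of the obligation
\begin{equation}\label{eq:po}
I(x)\land\st\ \imp\ I(x')\land\dec,
\end{equation}
where $\st=\bigwedge_i\Step_i$, and $\dec$ expresses $\vis\lor V(x')<V(x)$.
\end{enumerate}
Its {\em length} is the total number of inputs, outputs, gates, clauses and occurrences of literals.
\end{definition}

\noindent These are the invariant and variant obligations of Event-B for the system taken as a single machine. We fix the circuit for $\dec$ as follows:
\begin{equation}\label{eq:dec}
d_0=\vis,\qquad d_j=d_{j-1}\lor(v_j\land\neg v_j'),\qquad
\dec=d_m\land\bigwedge_{j=1}^m(\neg v_j\land v_j'\imp d_{j-1}).
\end{equation}
On a hidden event this says that some bit falls, and that every rising bit is preceded by a falling one. That is just $V(x')<V(x)$.

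We first show that propositional reasoning can be carried out by PROP, however wide its clauses are.

\begin{lemma}\label{lem:res}
Suppose $\ALW(g\Leftrightarrow\varphi(x,y))$ has been obtained for each member of a set of equations between tests. Suppose their clauses, together with $\neg o$, have a resolution refutation with $\ell$ clauses and occurrences of literals. Then $\ALW(o)$ can be obtained with $O(\ell)$ further gates and uses of PROP. In particular it can be obtained whenever $o$ is a propositional consequence of the equations.
\end{lemma}

\begin{pf}
For each clause $C=l_1\lor\dots\lor l_t$ of the refutation put $c_0=o$, introduce gates $c_j=c_{j-1}\lor l_j$, and write $[C]$ for $c_t$. We derive $\ALW([C])$ for the clauses in turn. For the empty clause this is $\ALW(o)$.

For an initial clause, one use of PROP suffices. It involves at most three literals, $o$ and three gates, and has at most four premises.

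Let $C$ be the resolvent of $A$ and $B$, where $A$ contains $x$ and $B$ contains $\neg x$. Going down the chain of gates for $C$, derive $\ALW(c_j\imp[C])$ for $j=t,\dots,0$, and from these $\ALW(l_j\imp[C])$ for every $j$. Let $a_0=o,a_1,\dots$ be the chain for $A$. Every literal of $A$ is $x$ or one of the $l_j$. So going up this chain gives $\ALW(a_j\imp[C]\lor x)$ for every $j$, and with $\ALW([A])$ we get $\ALW([C]\lor x)$. In the same way $B$ gives $\ALW([C]\lor\neg x)$, and $\ALW([C])$ follows.

Each of these steps involves at most five tests and three premises. Their number is $O(t+1)$, because $A$ and $B$ have at most $t+1$ literals each. The last statement of the lemma follows from the completeness of resolution.
\end{pf}

\begin{theorem}\label{thm:linear}
A system of finite-state components with a monolithic proof of length $\ell$ has an elementary divided proof with $O(\ell)$ parameters and $O(\ell)$ checks, each of size at most $4$.
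\end{theorem}

\begin{pf}
The bits of $e$ are subsets of $\Sigma$, and so are tests already. Make the bits of $x_i$ and $x_i'$, and the values of all gates of the circuit $\Step_i$, probes of $C_i$. Local checks on $C_i$ then give a register for each state bit, the equation of each gate of $\Step_i$, and $\ALW(\Step_i)$. Each mentions at most three tests. Introduce all other gates of~(\ref{eq:po}), and those added by its extended resolution proof, as gates of the splitting. PROP gives $\ALW(\st)$.

Each gate of $I$ and $V$ occurs twice, as $g$ computed from $x$ and as $g'$ computed from $x'$. Applying GATE in the order of the circuits gives $\REG_p(g,g')$, where $p$ is the value of $g$ in the initial state. In particular we have $\REG_1(I(x),I(x'))$, and a register for each pair $v_j,v_j'$.

Lemma~\ref{lem:res} gives $\ALW(o)$ for the output $o$ of~(\ref{eq:po}). Unfolding its last three gates by PROP, and using $\ALW(\st)$, we obtain $\ALW(I(x)\imp I(x'))$ and $\ALW(I(x)\imp\dec)$. IND gives $\ALW(I(x))$, and so $\ALW(\dec)$.

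Unfolding~(\ref{eq:dec}) gives $\ALW(d_m)$ and, for each $j$, the two $\ALW$ premises of BIT with $v=v_j$, $d=d_{j-1}$ and $d^+=d_j$. START gives $\CA(d_0,\vis)$. Then $m$ uses of BIT give $\CA(d_m,\vis)$, and END gives $\GOAL$.

Every stage has $O(\ell)$ steps. By Lemma~\ref{lem:rules}, all $\ALW$ and $\REG$ assertions obtained hold on the finite traces of $S'$ as well. So on these traces a register has at most two residuals, and the other assertions have one. Only GATE involves more than one register, and there the third is determined by the first two.
\end{pf}

\begin{corollary}\label{cor:finite}
Let $S$ be a system of finite-state components.
\begin{enumerate}
\item $S$ is divergence-free if and only if it has an elementary divided proof with checks of size at most $4$.
\item Let the circuit $\mathit{Live}(x)$ say that some event is enabled in state $x$. If $S$ is deadlock-free, then $\ALW(\mathit{Live}(x'))$ can be derived by such checks, all of them valid on finite traces.
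\end{enumerate}
\end{corollary}

\begin{pf}
Let $\Step_i$ describe the transitions of $C_i$ exactly, and let $I$ describe the reachable states. If $S$ is divergence-free, let $V$ give the greatest number of consecutive hidden events possible from each reachable state. Then~(\ref{eq:po}) is a tautology, so it has a resolution proof and Theorem~\ref{thm:linear} applies. The converse is the soundness of divided proofs. For (2), replace $\dec$ by $\mathit{Live}(x')$ in~(\ref{eq:po}), and stop the construction when $\ALW(\dec)$ would have been obtained.
\end{pf}

\noindent Together with an inspection of the initial state, the derivation in (2) proves deadlock-freedom. Its length is again linear in that of the corresponding monolithic proof.

\subsection{Event-B machines}

We now allow components with infinitely many states. Before splitting, each component may be composed with a {\em monitor}, which is a finite, complete, deterministic automaton over $\Sigma$. In Event-B terms a monitor is a history variable with finitely many values. It does not change the traces of the component.

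\begin{theorem}\label{thm:exact}
For a system $S=C_1\parallel\dots\parallel C_k$ of arbitrary components, the following are equivalent.
\begin{enumerate}
\item With suitable monitors, $S$ has a divided proof whose assertions are $\omega$-regular.
\item There are $\omega$-regular sets $R_i\supseteq\infs(C_i)$ with $R_1\cap\dots\cap R_k\subseteq\GOAL$.
\item With suitable monitors, $S$ has an elementary divided proof.
\end{enumerate}
\end{theorem}

\begin{pf}
Clearly (3) implies (1).

\smallskip\noindent{\em From (1) to (2).}
Let $Z_i$ be the set of infinite traces over $\Sigma'$ which, for every local check on $C_i$, satisfy its conclusion if they satisfy its premises. Let $R_i$ consist of those $u\in\Sigma^\omega$ for which the probes of $C_i$ can be given values along $u$ such that, for all values of the other parameters, the resulting trace lies in $Z_i$. This set is $\omega$-regular by the closure properties. It contains $\infs(C_i)$, because $C_i'$ accepts all values of the parameters it does not own.

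Given $u\in\bigcap_iR_i$, choose such values for the probes of each component, and compute the gates from them. By induction the resulting trace lies in every assertion of the proof. Hence $u\in\GOAL$.

\smallskip\noindent{\em From (2) to (3).}
Take as the monitor of $C_i$ a complete deterministic Streett automaton for $R_i$. Let $x_i$ now encode the state of this monitor, and let $\Step_i$ describe its transitions exactly. For each of its pairs, take circuits over $x_i,e,x_i'$ whose outputs $c$ and $r$ describe the two sets of transitions. Make the state bits, and all gates of these circuits, probes of $C_i$. Local checks give the registers, the gate equations and $\ALW(\Step_i)$ as before. They also give $\CA(c,r)$ for every pair, since $\infs(C_i)\subseteq R_i$.

Let $\mathcal G$ be the reachable part of the product of the monitors. It is a finite graph whose edges are triples $(x,e,x')$. Let $I$ describe its vertices. Lemma~\ref{lem:res}, GATE and IND give $\ALW(I(x))$ and $\ALW(\st)$, as in Theorem~\ref{thm:linear}. We use three consequences of this set-up.
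\begin{itemize}
\item Every set of edges is described by a test, computed by gates from $x,e,x'$.
\item For every set $W$ of vertices, GATE gives a register for the tests $v=(x\in W)$ and $v'=(x'\in W)$.
\item Any $\ALW(\psi)$ needed as a premise of BIT, FAIR or END can be derived if $\psi$ holds on all edges of $\mathcal G$. Indeed, $I(x)\land\st\imp\psi$ is then a propositional consequence of the gate equations. We name it by a gate, apply Lemma~\ref{lem:res}, and unfold by PROP. The formula $\psi$ itself needs at most four tests and three gates.
\end{itemize}

We maintain a set $D$ of edges, containing all visible ones, such that $\CA(d,\vis)$ has been derived for a test $d$ describing $D$. START provides the first such set. Suppose that the graph $\mathcal G-D$ still has an edge. We enlarge $D$ in one of two ways.

If some edge $(x,e,x')$ of $\mathcal G-D$ lies on no cycle of $\mathcal G-D$, let $W$ be the set of vertices from which $x$ is reachable in $\mathcal G-D$. Every edge entering $W$ lies in $D$. So BIT allows us to add all edges leaving $W$, and the chosen edge is one of them.

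Otherwise every edge of $\mathcal G-D$ lies on a cycle. Let $W$ be a strongly connected component of $\mathcal G-D$ containing an edge, and let $B$ be the set of edges of $\mathcal G-D$ which start in $W$. These all end in $W$, so every edge leaving $W$ lies in $D$. Some infinite path from the initial vertex of $\mathcal G$ takes exactly the edges of $B$ infinitely often. They are all hidden, so its trace is outside $\GOAL$, and by (2) some monitor rejects it. That monitor has a pair for which $c$ holds on some edge of $B$ and $r$ holds on none. Thus every edge satisfying $v\land r$ lies in $D$. FAIR allows us to add all edges satisfying $v\land c$, and one of them is in $B$.

After finitely many rounds $D$ contains every edge, and END gives $\GOAL$.
\end{pf}

\noindent In the proof just constructed, the local checks for $\ALW$ and $\REG$ hold by the construction of the monitors. What is left for each machine is a list of assertions $\CA(c,r)$. By Lemma~\ref{lem:variant} these follow from the obligations for convergent and anticipated events, with variants that may have to be ordinal-valued.

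\begin{corollary}
Let $S$ consist of one arbitrary Event-B machine and any number of finite-state controllers. Then $S$ is divergence-free if and only if, with suitable monitors, it has an elementary divided proof.
\end{corollary}

\begin{pf}
Suppose $S$ is divergence-free. For each controller let $R_i$ be its set of infinite traces, which is $\omega$-regular. For the machine take the union of $\GOAL$ with the complement of $\bigcap_iR_i$. These sets satisfy Theorem~\ref{thm:exact}(2). The converse is soundness.
\end{pf}

\noindent The corollary does not extend to two machines. Let $M_1$ and $M_2$ have natural number variables $x$ and $y$ respectively, initialised arbitrarily. The event $a$ adds $1$ to $x$ and subtracts $2$ from $y$, and the event $b$ subtracts $2$ from $x$ and adds $1$ to $y$. Guards keep the variables non-negative, and both events are hidden, so $\GOAL$ is empty. The variant $x+y$ shows that $M_1\parallel M_2$ is divergence-free.

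Let $R_1\supseteq\infs(M_1)$ and $R_2\supseteq\infs(M_2)$ be accepted by B\"uchi automata. Taking idempotent powers in their transition monoids, choose $t\ge1$ such that $a^t$ and $a^{2t}$ connect the same pairs of states, and the same pairs by way of an accepting state, and likewise for $b^t$ and $b^{2t}$. Now $(a^{2t}b^t)^\omega\in\infs(M_1)$ and $(a^tb^{2t})^\omega\in\infs(M_2)$. Hence $(a^tb^t)^\omega$ lies in both $R_1$ and $R_2$. By Theorem~\ref{thm:exact}, no splitting yields a divided proof with $\omega$-regular assertions.

\section{Conclusion}

We have answered the question of \cite{STW11} for proofs in which components exchange assertions about traces. Over the given events, such proofs can require exponentially large checks. Once events may be split, checks of constant size suffice for all finite-state systems, at linear cost relative to a monolithic proof. Earlier work on Event-B$\|$CSP devolves the convergence of selected events to the controller \cite{BRP}, and Ouaknine et al.\ \cite{OPRW} analyse livelock in CSP through sets of events that occur infinitely or finitely often. Both give sufficient conditions.

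Divided proofs generalise assume-guarantee reasoning \cite{Pnueli}, including its automated forms with deterministic assumptions \cite{CGP,GMF}. Namjoshi and Trefler \cite{NT} obtain complete rules by admitting auxiliary assertions of unrestricted size. Cobleigh, Avrunin and Clarke \cite{CAC} found experimentally that such reasoning often saves little, and Theorem~\ref{thm:lower} gives an unconditional limit to what it can save. The nearest lower bound we know of is Kraj\'{\i}\v{c}ek's \cite{Krajicek}, for proofs whose lines are ordered binary decision diagrams \cite{AKV}. It concerns total length. Small lines always suffice in that system, whereas here they fail at every length. Our equations are Tseitin's \cite{Tseitin}, and the use of extendible partial assignments follows \cite{BW,AD}.

Making local state visible to obtain completeness goes back to Owicki and Gries \cite{OG}. Cohen and Namjoshi \cite{CN} automate it, with local invariants that range over all the exposed variables. Theorem~\ref{thm:linear} also bounds every check by a constant, apart from the one component it may involve. Its gates are Tseitin's extension variables. The rule GATE is a form of retiming, for which Zhou \cite{Zhou} proved a related completeness result on transformations of sequential circuits. The view of an assumption as a separating automaton appears in \cite{GMF}, and the graph decomposition in Theorem~\ref{thm:exact} is the usual emptiness test for Streett conditions \cite{EL}. Separation of counter systems by $\omega$-regular sets, and its failure, are studied in \cite{BMZ}.

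The results have limits. Theorem~\ref{thm:lower} says nothing about symbolic or nondeterministic representations of assertions, or about proofs which insert new events. Corollary~\ref{cor:finite} bounds each check but not their number. The monitors of Theorem~\ref{thm:exact} may be large, and their cost falls on the local checks. Finding good splittings and small monitors automatically is the natural next problem.

\end{document}
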